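# How Much of the Laplacian Spectrum Must Be Encoded Jointly?

Claude

*Autonomous unpublished manuscript*

## Abstract

OGE-Aug (Zhou et al.) builds node features by masking the Laplacian eigenvectors and passing each masked point cloud to an orthogonal-group invariant encoder. We determine how large the masks must be for such a model to distinguish all simple graphs on $n$ nodes, allowing any number of masks and encoders of unlimited power. The required mask dimension is $n-\tilde\Theta(\sqrt n)$. In every graph, $\Omega(\sqrt n/\log n)$ eigenvectors can be split off and encoded one eigenspace at a time without loss. The proof selects eigenvalues that are congruent modulo a suitable prime. Conversely, we construct non-isomorphic graphs that receive identical features from every mask omitting $C\sqrt n\log^{3/2}n$ eigenvectors. For the smoothing windows of OGE-Aug itself, the critical radius lies between $n-20$ and $n-1$, although the whole spectrum is contained in $[0,n]$.

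## 1 Introduction

Laplacian eigenvectors are widely used as additional node features for message passing neural networks (MPNNs). An eigenspace has no preferred basis, so its eigenvectors form a point cloud that is defined only up to an orthogonal transformation. Zhou et al. [1] therefore apply invariant point cloud networks to them. Their Vanilla OGE-Aug encodes each eigenspace separately. Their OGE-Aug, designed for stability, uses a smooth mask to encode each eigenspace together with those whose eigenvalues lie within a distance $\delta$.

Both designs cut the spectrum into pieces, and this has a cost even for perfect encoders. An encoder can certify that some node permutation aligns a given piece of two graphs, whereas isomorphism requires **one permutation for all pieces**. Hordan et al. [2] showed that Vanilla OGE-Aug is incomplete. This leaves open whether overlapping windows, or masks combining many arbitrarily chosen eigenspaces, restore universality. We ask:

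> *How much of the spectrum must a single mask retain, if the encoders and the number of masks are unrestricted?*

Our contributions are as follows.

- We prove that in every graph about **$\sqrt n$ eigenvectors can be split off** from the rest without loss (Proposition 3.3).
- We prove that **this is optimal up to logarithmic factors** (Proposition 4.4). The least mask dimension that permits universality is thus $n-\tilde\Theta(\sqrt n)$. For example, encoding every union of eigenspaces of dimension at most $0.99n$ is not enough.
- We locate the **critical smoothing radius** of OGE-Aug up to an additive constant (Proposition 4.3). It can be universal for $\delta>n-1$, and it cannot for $\delta\le n-20$.

## 2 Preliminaries

Graphs are simple, unweighted and without input features, with node set $\{1,\dots,n\}$. We write $A_G$ and $L_G$ for the adjacency matrix and the Laplacian. The set $\Lambda$ of distinct eigenvalues of $L_G$ lies in $[0,n]$ and contains $0$. For $\lambda\in\Lambda$, let $\mu(\lambda)$ be its multiplicity, $V_\lambda$ an orthonormal basis of its eigenspace, and $\Pi_\lambda(G)=V_\lambda V_\lambda^T$. Put $\mu(S)=\sum_{\lambda\in S}\mu(\lambda)$. Cospectrality refers to the Laplacian, and logarithms have base 2.

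**Definition 2.1 (Masked augmentation).** A *mask* is a function $w:\Lambda\to[0,1]$. Its *dimension* is $\mu(\operatorname{supp}w)$, the rank of
$$V_G^w=\operatorname{concat}\,[\,w(\lambda)V_\lambda\,]_{\lambda\in\Lambda}.$$
An *encoder* is any map $f:\mathbb R^{n\times n}\to\mathbb R^n$ with $f(PVQ)=Pf(V)$ for all permutation matrices $P$ and all $Q\in O(n)$. A *masked augmentation* chooses finitely many masks and encoders, depending on the spectrum (with multiplicities). It labels each node by a function of the spectrum and of the encoder outputs at that node. It is *universal* if some MPNN, given these labels, distinguishes all non-isomorphic graphs on $n$ nodes.

Vanilla OGE-Aug uses the indicators of single eigenvalues as masks. OGE-Aug uses the masks $w_\theta(\lambda)=\rho(|\lambda-\theta|)$ and the labels
$$Z(G)=\psi\Big(\sum_{\theta\in\Lambda}\mu(\theta)\,\phi\big(\theta,f(V_G^{w_\theta})\big)\Big),$$
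where $\phi,\psi$ act node-wise. The smoothing function adopted in [1] is
$$\rho(x)=\tfrac12\big(1+\cos(\pi x/\delta)\big)\ \text{ for }x\le\delta,\qquad \rho(x)=0\ \text{ for }x>\delta.\tag{1}$$

**Remark.** The universality statement in [1] assumes an encoder for which $f(V)=Pf(V')$ implies $V=PV'Q$ for some orthogonal $Q$, with the same $P$. No encoder has this property. Take $V=V'$ with a single nonzero column $(1,1,-1,-1)^T$. Symmetry makes $f(V)$ constant, yet exchanging the two middle rows changes the column space. Lemma 2.3(ii) describes what a perfect encoder does provide.

**Definition 2.2 (Matching).** Let $G,H$ be cospectral. A permutation matrix $P$ *matches* $S\subseteq\Lambda$ if $\Pi_\lambda(G)=P\Pi_\lambda(H)P^T$ for all $\lambda\in S$. If such a $P$ exists, $S$ is *matchable*.

**Lemma 2.3.** *Let $G,H$ be cospectral.*

*(i) If $P$ matches $\operatorname{supp}w$, then $f(V_G^w)=Pf(V_H^w)$ for every encoder $f$.*

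*(ii) There is an encoder $f_*$, independent of $G,H$, with the following property. If $w$ is injective on its support and $f_*(V_G^w)$, $f_*(V_H^w)$ have a value in common, then $\operatorname{supp}w$ is matchable.*

*(iii) If $P$ matches $\lambda$, it matches every algebraic conjugate of $\lambda$.*

*(iv) If $P$ matches all eigenvalues except possibly one, it is an isomorphism.*

*Proof.* The Gram matrix $V^w(V^w)^T$ equals $\sum_\lambda w(\lambda)^2\Pi_\lambda$. Square matrices with equal Gram matrices differ by an orthogonal right factor, which gives (i).

For (ii), let $f_*(V)_v$ be an injective real code for the class of $(VV^T,v)$ under relabelling. A common value gives a permutation carrying one Gram matrix to the other. It matches $\operatorname{supp}w$, because $\Pi_\lambda$ is the eigenprojector of the Gram matrix for the eigenvalue $w(\lambda)^2$.

For (iii), the formula $\Pi_\lambda=\prod_{\theta\in\Lambda\setminus\{\lambda\}}(L-\theta I)/(\lambda-\theta)$ shows that an automorphism $\sigma$ of the splitting field, applied entrywise, sends $\Pi_\lambda$ to $\Pi_{\sigma\lambda}$. It fixes $P$.

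Finally, (iv) follows from $\sum_\lambda\Pi_\lambda=I$ and $L=\sum_\lambda\lambda\Pi_\lambda$. ∎

## 3 Splitting off eigenvectors without loss

**Definition 3.1 (Joint dimension).** Let $d(n)$ be the least $d$ such that some masked augmentation whose masks all have dimension at most $d$ is universal.

Our main result is the following.

**Theorem 3.2.** *There is a constant $C$ such that, for all sufficiently large $n$,*
$$n-C\sqrt n\,\log^{3/2}n\;\le\; d(n)\;\le\; n-\frac{\sqrt n}{32\log n}.$$

This section proves the upper bound. Lemma 2.3 handles graphs with a large eigenspace or with many irrational eigenvalues. The remaining graphs have many distinct integer eigenvalues, and for them we use congruences.

**Proposition 3.3.** *Let $n$ be sufficiently large and $r=\sqrt n/(32\log n)$. Every graph $G$ on $n$ nodes has a set $R\subseteq\Lambda$ with $\mu(R)\ge r$ and the following property. Suppose that $H$ is cospectral with $G$, and that $\{\lambda\}$ is matchable for each $\lambda\in R$ with $\mu(\lambda)<r$. Then every permutation matching $\Lambda\setminus R$ is an isomorphism.*

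*Proof.* **Case 1: some eigenvalue has multiplicity at least $r$.** Let $R$ consist of this eigenvalue and apply Lemma 2.3(iv).

**Case 2: the irrational eigenvalues have total multiplicity at least $2r$.** Let $R$ contain all of them except one from each conjugacy class. Conjugates have equal multiplicities and each class has at least two members, so $\mu(R)\ge r$. Apply Lemma 2.3(iii) and (iv).

**Case 3: neither holds.** Rational eigenvalues are integers. Hence the integer eigenvalues have total multiplicity at least $n/2$, and each has multiplicity below $r$. Group them dyadically by multiplicity, into at most $\log n$ groups. We obtain an integer $m<r$ and a set $\mathcal E$ of integer eigenvalues with multiplicities in $[m,2m)$ and
$$|\mathcal E|\ge \frac{n}{4m\log n}.$$
Put $j=\lceil r/m\rceil$, so that $r\le jm\le2r$.

*Denominators.* Call an integer vector *short* if its Euclidean norm is at most $n^j$. For $\lambda\in\mathcal E$, let $M_\lambda(G)$ be the orthogonal projector onto the span of the short vectors in the $\lambda$-eigenspace. If the columns of $B$ are short vectors forming a basis of this span, then $M_\lambda(G)=B(B^TB)^{-1}B^T$. Let $\beta_\lambda$ be the least positive integer for which $\beta_\lambda M_\lambda(G)$ is integral. Hadamard's inequality gives
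$$\beta_\lambda\le\det(B^TB)\le n^{4jm}\le n^{8r}.$$
(If the span is zero, $\beta_\lambda=1$.) Thus $\beta_\lambda$ has at most $16r$ prime factors larger than $\sqrt n$.

*Choice of $R$.* By the prime number theorem, $(\sqrt n,2\sqrt n]$ contains at least $\sqrt n/\log n=32r$ primes. By averaging, one of them, $q$, divides $\beta_\lambda$ for at most half of the $\lambda\in\mathcal E$. Some residue class modulo $q$ therefore contains at least
$$\frac{|\mathcal E|}{2q}\ge\frac{\sqrt n}{16m\log n}=\frac{2r}{m}\ge j$$
members of $\mathcal E$ with $q\nmid\beta_\lambda$. Let $R$ consist of $j$ of them. Then $\mu(R)\ge jm\ge r$.

*Reconstruction.* Let $H$ be as in the statement, relabelled by a permutation matching $\Lambda\setminus R$. Put $D=L_H-L_G$. The sum $E$ of the eigenspaces belonging to $R$ is the same for both graphs. The symmetric matrix $D$ vanishes on $E^\perp$, so each column $x$ of $D$ lies in $E$. Also $\|x\|\le\|D\|_2\le n$. For $\lambda\in R$, the vector
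$$\prod_{\theta\in R\setminus\{\lambda\}}(L_G-\theta I)\,x=\Big(\prod_{\theta\in R\setminus\{\lambda\}}(\lambda-\theta)\Big)\Pi_\lambda(G)\,x$$
is integral and has norm at most $n^j$. Hence $\Pi_\lambda(G)x$ lies in the range of $M_\lambda(G)$. It follows that $\sum_{\lambda\in R}M_\lambda(G)D=D$, and by symmetry $D\sum_{\lambda\in R}M_\lambda(G)=D$. The same argument applies to $H$. Therefore
$$D=\sum_{\lambda,\theta\in R}M_\lambda(H)(L_H-L_G)M_\theta(G)=\sum_{\lambda,\theta\in R}(\lambda-\theta)\,M_\lambda(H)M_\theta(G).\tag{2}$$

Each $\{\lambda\}\subseteq R$ is matchable, and permutations preserve shortness. So $M_\lambda(H)$ is a relabelling of $M_\lambda(G)$ and has the same denominator $\beta_\lambda$. In (2), all denominators are thus coprime to $q$, while $q$ divides every $\lambda-\theta$. Consequently $q$ divides every entry of the integer matrix $D$. Its off-diagonal entries lie in $\{0,\pm1\}$, so they vanish and $G=H$. ∎

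*Proof of the upper bound in Theorem 3.2.* For every $S$ with $\mu(S)\le n-r$, use the encoder $f_*$ and a mask with support $S$ that is injective on $S$. There are finitely many graphs on $n$ nodes. We can therefore let the labels determine the spectrum and all encoder outputs, and let the readout determine the multiset of labels.

Two graphs with equal readouts are then cospectral, and by Lemma 2.3(ii) every such $S$ is matchable. This includes $\Lambda\setminus R$ and all singletons of multiplicity below $r$. Proposition 3.3 shows that the graphs are isomorphic. ∎

## 4 The limits of spectral masks

Our lower bounds use the parity twist of Cai, Fürer and Immerman [3]. We arrange for a twist to affect only two eigenspaces, and then move it by a node permutation to two eigenspaces that the mask omits.

**Definition 4.1 (Links).** Fix disjoint sets of nodes, called *sites*. A *signal* is a nonzero vector that vanishes off the sites and, on each site, is either zero or a $\pm1$ vector with sum zero. A *link* is a pair $(x,y)$ of signals with disjoint supports. It prescribes that $u\in\operatorname{supp}x$ and $v\in\operatorname{supp}y$ are adjacent exactly when $x_uy_v=1$. To *twist* the link is to replace $x$ by $-x$.

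A link contributes $\frac12(|x||y|^T+xy^T)$ and its transpose to the adjacency matrix, with absolute values taken entrywise. Twisting preserves degrees and adds $xy^T+yx^T$ to the Laplacian. We use two observations.

- **(T1)** Suppose the plane spanned by $x,y$ is invariant under the Laplacian. Twisting changes nothing on its orthogonal complement. On the plane, in the normalized basis, it only negates the off-diagonal entry $-\|x\|\|y\|/2$. It therefore preserves the spectrum, and also every $\Pi_\lambda$ except those for the two eigenvalues of the plane.
- **(T2)** The three nontrivial characters of $\mathbb F_2^2$ have product 1. For any two of them, some translation negates those two and fixes the third.

Matchability alone does not make two graphs indistinguishable, since a model can compare the outputs of different masks at one node. The next lemma accounts for this.

**Lemma 4.2.** *Let $G,H$ be cospectral, and fix a masked augmentation $Z$. Suppose that:*

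*(a) for each mask $w$ of $Z$ and each node $v$, some permutation fixing $v$ matches $\operatorname{supp}w$;*

*(b) $G$ and $H$ have a common automorphism $\alpha$ such that $A_Gz=A_Hz$ for every $\alpha$-invariant vector $z$.*

*Then $Z(G)=Z(H)$, and no MPNN with these labels distinguishes $G$ from $H$.*

*Proof.* By (a) and Lemma 2.3(i), all encoder outputs agree at every node. They are $\alpha$-invariant by equivariance. Suppose the node states in some layer are equal in both graphs and $\alpha$-invariant. Apply (b) to the indicator of the nodes in a given state. This shows that each node has the same multiset of neighbouring states in both graphs. The next states are therefore equal, and they are again $\alpha$-invariant. ∎

**Proposition 4.3 (Critical smoothing radius).** *Let $n\ge21$.*

*(i) If $\delta>n-1$, then OGE-Aug with the smoothing function (1) is universal for suitable $f,\phi,\psi$.*

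*(ii) If $\delta\le n-20$, then OGE-Aug is not universal for any $f,\phi,\psi$ and any $\rho$ vanishing on $[\delta,\infty)$.*

*Proof.* (i) Take $f=f_*$. Let $\phi$ be a one-hot code on its finitely many inputs, and let $\psi$ be injective on the resulting sums. A label then determines the spectrum and the output for the mask $w_0$. This mask is injective on its support $\Lambda\cap[0,\delta)$. So if two graphs share a label, some $P$ matches all eigenvalues in $[0,n-1]$.

Every eigenvalue $\lambda\in(n-1,n)$ has a conjugate in $[0,n-1]$. Otherwise the product of $n-\lambda'$ over its conjugates $\lambda'$ would be an integer strictly between 0 and 1. By Lemma 2.3(iii), $P$ matches every eigenvalue except possibly $n$, so it is an isomorphism.

(ii) Take four sites $F_1,\dots,F_4$, each an independent set identified with $\mathbb F_2^2$. Name the nontrivial characters of $F_i$ as $\chi_{ij}$, $j\ne i$, and insert the six links $ij=(\chi_{ij},\chi_{ji})$. Add $n-16$ nodes adjacent exactly to $F_1\cup F_2$. This is $G$. Twisting link $34$ gives $H$.

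The degrees are $d_1=d_2=n-10$ and $d_3=d_4=6$ on the sites, and 8 on the added nodes. So an isomorphism must preserve the union of the sites. In $G$, the four zero elements form a clique. A 4-clique of $H$ inside the sites would have one node in each site, and multiplying its six adjacency conditions would give $1=-1$. Hence $G\not\cong H$.

The plane of link $ij$ is invariant under $L_G$, with matrix $\begin{pmatrix}d_i&-2\\-2&d_j\end{pmatrix}$. The full spectrum is as follows.

| Invariant subspace | Eigenvalues |
|---|---|
| link $34$ | $4,\ 8$ |
| link $12$ | $n-12,\ n-8$ |
| each other link | one at most $6$, one at least $n-10$ |
| $\mathbf 1_{F_3}-\mathbf 1_{F_4}$ and zero-sum vectors on the added nodes | $8$ |
| $\mathbf 1_{F_1}-\mathbf 1_{F_2}$ | $n-8$ |
| vectors constant on $F_1\cup F_2$, on $F_3\cup F_4$ and on the rest | $0$ and the roots of $t^2-nt+4n$ |

The quadratic is negative at $8$ and at $n-8$. Thus every eigenvalue is at most 8 or at least $n-12$. As $\delta\le n-20$, every mask omits $\{4,8\}$ or omits $\{n-12,n-8\}$.

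In the first case, the identity matches the support of the mask, by (T1). In the second case, given $v$, choose $i\in\{3,4\}$ and $j\in\{1,2\}$ with $v\notin F_i\cup F_j$. Translate $F_i$ to twist links $34$ and $ij$, and translate $F_j$ to twist links $ij$ and $12$. This fixes $v$ and turns $H$ into $G$ with only link $12$ twisted. By (T1), condition (a) holds.

For (b), let $\alpha$ translate $F_2,F_3,F_4$ so as to negate both signals of each of the links $23,24,34$. It is an automorphism of both graphs. Every $\alpha$-invariant vector is orthogonal to $\chi_{34}$ and $\chi_{43}$, and is therefore annihilated by $A_G-A_H$. Lemma 4.2 applies. ∎

This example exploits the fact that the masks of OGE-Aug are intervals. For arbitrary masks, the twist must be able to reach every sufficiently large set of eigenvalues.

**Proposition 4.4.** *There is a constant $C$ such that, for every sufficiently large $n$, there are connected, cospectral, non-isomorphic graphs $G,H$ on $n$ nodes with the following properties.*

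*(i) For every $S\subseteq\Lambda$ with $\mu(S)\le n-C\sqrt n\log^{3/2}n$ and every node $v$, some permutation fixing $v$ matches $S$.*

*(ii) Condition (b) of Lemma 4.2 holds.*

Together with Lemma 4.2, this gives the lower bound in Theorem 3.2. The proof is in Appendix A. Cases 1 and 2 of Proposition 3.3 show what the construction must achieve: all multiplicities must be $\tilde O(\sqrt n)$, and all but $\tilde O(\sqrt n)$ eigenvalues must be integers.

## 5 Related works

**Incompleteness of spectral networks.** Zhang et al. [4] bound a broad class of spectral invariant networks by the 3-WL test. Hordan et al. [2] prove that this class, and also Vanilla OGE-Aug, is incomplete on eigendecompositions with simple spectrum. Their result on Vanilla OGE-Aug is the closest predecessor of ours, and concerns masks consisting of one eigenspace. Hordan, Dym and Seppelt [5] show that no $k$-WL test is complete on multigraphs with simple spectrum. Bounds through the WL hierarchy do not apply to our encoders, which can decide isomorphism of their inputs. Flora et al. [6] show that projector-based refinement using only the first $\Omega(n)$ eigenspaces can fail on graphs that 1-WL distinguishes. Our lower bound covers all unions of eigenspaces up to dimension $n-\tilde O(\sqrt n)$ simultaneously, followed by message passing on the graph itself.

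**Parity constructions.** The movable twist is due to [3]. The idea of attaching two eigenvectors to each edge of its base graph appears in [5], where edge weights allow the eigenvalues to be assigned freely. We must realize prescribed eigenvalue pairs in an unweighted graph while keeping nearly the whole spectrum integral. Joining every two sites by a structured bipartite graph is reminiscent of the constructions of strongly regular graphs in [7].

**Eigenspaces and isomorphism.** Babai, Grigoryev and Mount [8] test isomorphism under bounded eigenvalue multiplicity by group-theoretic methods, and [5] gives a complete canonicalization for simple spectrum. Both coordinate choices across all eigenspaces. The Galois action on eigenprojectors is classical; see, for example, [9]. Studying denominators one prime at a time is central to the work of Wang and Xu [10] on generalized spectra. Their denominators belong to rational orthogonal matrices, whereas ours belong to projectors onto spans of short eigenvectors.

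## 6 Conclusion

A universal masked augmentation needs masks of dimension $n-\tilde\Theta(\sqrt n)$, and OGE-Aug needs smoothing radius $n-O(1)$. In the worst case, splitting the spectrum therefore barely reduces the dimension in which the point cloud network must work.

Our positive results concern information and make no claim of efficiency. Our negative results concern encoders that see only masked eigenvectors, as in the definitions of [1]. They do not cover networks that pass equivariant features along edges, such as the implementation in the appendix of [1]. A factor $\log^{5/2}n$ remains between our bounds on $n-d(n)$.

## References

[1] J. Zhou, C. Zhou, X. Wang, P. Li, M. Zhang. Towards stable, globally expressive graph representations with Laplacian eigenvectors. KDD 2026. arXiv:2410.09737.

[2] S. Hordan, M. Bechler-Speicher, G. Lifshitz, N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530, 2025.

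[3] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[4] B. Zhang, L. Zhao, H. Maron. On the expressive power of spectral invariant graph neural networks. ICML 2024.

[5] S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

[6] J. Flora, M. Black, W.-K. Wong, A. Nayyeri. Understanding truncated positional encodings for graph neural networks. ICML 2026. arXiv:2606.13671.

[7] D. G. Fon-Der-Flaass. New prolific constructions of strongly regular graphs. *Advances in Geometry* 2, 2002.

[8] L. Babai, D. Yu. Grigoryev, D. M. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. STOC 1982.

[9] F. Liu, J. Siemons. Unlocking the walk matrix of a graph. arXiv:1911.00062, 2019.

[10] W. Wang, C.-X. Xu. A sufficient condition for a family of graphs being determined by their generalized spectra. *European Journal of Combinatorics* 27, 2006.

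[11] R. E. A. C. Paley. On orthogonal matrices. *Journal of Mathematics and Physics* 12, 1933.

## A Proof of Proposition 4.4

Put $N=\lfloor\sqrt{n/\log n}\rfloor$. We build a cycle of gadgets, each carrying a *switch link* with a prescribed pair of eigenvalues. A twist can travel along the cycle to any switch. The remaining links keep almost all eigenvalues integral.

### A.1 Orthogonal sign vectors

A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. Paley [11] constructs one of order $2(q+1)$ for every prime power $q\equiv1\pmod4$. Sylvester's construction doubles the order of any Hadamard matrix.

**Lemma A.1.** *Let $c=2^k$ with $k\ge1$.*

*(i) There is a $c\times c$ matrix $W_c$ with zero diagonal, off-diagonal entries $\pm1$, and orthogonal rows.*

*(ii) There is a list of $22k$ integers in $[c,5c]$ such that a Hadamard matrix of order $4s$ exists for each entry $s$, and every integer in $[5kc,21kc]$ is the sum of a sublist.*

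*Proof.* (i) Start with $W_1=(0)$ and put
$$W_{2c}=\begin{pmatrix}W_c&W_c+I\\W_c-I&-W_c\end{pmatrix}.$$
By induction, $W_c$ is skew-symmetric and $W_c^2=-(c-1)I$.

(ii) For $0\le e<k$, let $s_e=2^e(5^t+1)/2$, with $t\ge1$ minimal subject to $s_e\ge c$. Then $s_e\le5c$, the number $s_e/2^e$ is odd, and a Hadamard matrix of order $4s_e$ exists. Append $21k$ copies of $c$. Given $T\in[5kc,21kc]$, select among $s_0,s_1,\dots$ in turn so that the sum has the same $k$ lowest binary digits as $T$. This sum is at most $5kc\le T$, and copies of $c$ supply the rest. ∎

Every site is a copy of $\mathbb F_2^2\times\mathbb F_2^3$, an independent set of 32 nodes. We use the following characters:

- $\chi_1,\chi_2,\chi_3$, the nontrivial characters of the first factor;
- $\eta_0,\dots,\eta_3$, the four characters of the second factor that equal $-1$ at $(1,0,0)$;
- $\omega$, another nontrivial character of the second factor.

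They satisfy
$$\chi_1\chi_2\chi_3=1,\qquad\eta_0\eta_1\eta_2\eta_3=1.\tag{3}$$
A superscript, as in $\omega^s$, places a character on the site $s$.

A *bank of scale $k$* is a set of sites divided into *cells* with the sizes in Lemma A.1(ii). For each integer $T\in[5kc,21kc]$, fix a union of cells containing $T$ sites. For $0\le i<4c$, define a vector $h_{T,i}$ supported on this union. On each of its cells, $h_{T,i}$ is row $i$ of a fixed Hadamard matrix for that cell, read as a function of the site and the $\mathbb F_2^2$ coordinate.

The entrywise product $h_{T,i}\eta_\kappa$ is a signal on $T$ sites, orthogonal to every $\omega^s$. Computing inner products cell by cell gives
$$h_{T,i}\eta_\kappa\perp h_{T',i'}\eta_{\kappa'}\qquad\text{whenever }(i,\kappa)\ne(i',\kappa').\tag{4}$$

### A.2 The graphs

**Sites.** Each site has a *level* in $\{0,\dots,N\}$. For a scale $k\ge10$, write $c=2^k$ and $a=10k$, so that $a\le c/10$. Call a pair of integers $(k,b)$ *admissible* if
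$$k\ge10\quad\text{and}\quad25kc\le b\le N-25kc.$$
For each admissible $(k,b)$ and each $\kappa\in\{0,1,2,3\}$, create a *row* of $c$ sites, called *gadgets*, indexed by $\Delta\in\{c,\dots,2c-1\}$. Give the row a *private bank* of scale $k$. The row and its bank have level $b+a$. For each scale that occurs and each level, also create one *shared bank* of that scale and level.

The sum of $kc$ over the scales that occur is $O(N)$. So far, each level therefore has $O(N)$ sites, and there are $O(N^2)=o(n)$ nodes.

**Auxiliary nodes and padding.** Create a clique of $16N$ *level hubs* and $2\lceil\log n\rceil$ *code hubs*. Create a path with between 1 and 32 more nodes than there are hubs, and join the $t$-th hub to the $t$-th path node. Choose the length so that the number of nodes still needed to reach $n$ is divisible by 32. Supply these nodes as *padding sites*, spread evenly over the levels in $[N/3,2N/3]$.

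Join all nodes of level $\ell$ to the first $16\ell$ level hubs. Give the sites distinct binary words of length $\lceil\log n\rceil$. Index the code hubs by pairs (position, bit), and join every node of a site to the hubs that spell its word.

**Links.** For a gadget $g=(k,b,\kappa,\Delta)$, put
$$T=a(\Delta-a),\qquad T'=T+\Delta-2a.$$
Then $9kc\le T\le20kc$ and $|T'-c+1-T|\le c$. Both $T$ and $T'-c+1$ thus lie in $[5kc,21kc]$. Insert the following links.

1. The *switch* of $g$ is $(\chi_3^g,\ h_{T,\Delta}\eta_\kappa)$. Its second signal lies in the shared bank of scale $k$ and level $b+\Delta-a$.
2. The *filler* of $g$ is
$$\Big(\sum_{g'\text{ in the row of }g}(W_c)_{gg'}\,\eta_3^{g'}+h_{T'-c+1,\Delta}\,\eta_3,\ \ h_{T,\Delta-c}\,\eta_\kappa\Big).$$
Here $h_{T'-c+1,\Delta}$ lies in the private bank of the row, so the first signal occupies $T'$ sites. The second signal lies on the same $T$ shared sites as that of the switch.
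3. List all gadgets as $g_1,\dots,g_p$, row after row, each row in increasing order of $\Delta$. The *chain links* are $(\chi_2^{g_t},\chi_1^{g_{t+1}})$, with indices modulo $p$.
4. Let $g,g'$ be non-consecutive gadgets of one row with $\Delta\equiv e$ and $\Delta'\equiv e+1\pmod3$, where $e\in\{0,1,2\}$. They receive the link $(\eta_e^g,\eta_e^{g'})$.
5. Every pair of distinct sites $s,t$ not yet linked receives the link $(\omega^s,\omega^t)$.

Different gadgets of a row use different shared banks, and $W_c$ has zero diagonal. Hence every pair of distinct sites is covered by exactly one link. This defines a connected simple graph $G$. Let $H$ be obtained by twisting the chain link between $g_p$ and $g_1$.

If there are $\nu$ sites, every node of level $\ell$ has degree $d_0+16\ell$, where $d_0=16(\nu-1)+\lceil\log n\rceil$. We work with $\tilde L=(L_G-d_0I)/16$ and rescale eigenvalues accordingly.

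### A.3 The spectrum

**Lemma A.2.** *Each switch and each chain link spans an invariant plane of $\tilde L$. The switch of $(k,b,\kappa,\Delta)$ has eigenvalues $b$ and $b+\Delta$. After discarding $O(N\log^2n)$ eigenvalues, counted with multiplicity, the following hold.*

- *All remaining eigenvalues are integers in $[0,N+1]$.*
- *Each integer in $[N/4,3N/4]$ occurs $O(n/N)$ times, and each other integer occurs $O(N)$ times.*

*Proof.* Let $U$ be the space of vectors that are constant on each site and arbitrary on the hubs and the path. It is invariant, since signals have sum zero on each site and hubs are joined to whole sites. On $U^\perp$,
$$\tilde L=\operatorname{diag}(\text{level})-\frac1{32}\sum_{\text{links }(x,y)}(xy^T+yx^T).\tag{5}$$
We decompose $\mathbb R^n$ into five mutually orthogonal invariant parts.

*(a) The space $U$.* Suppose $z\in U$ is supported on the sites of level $\ell$ and has sum zero over the neighbourhood of each code hub. Then its total sum is zero. Each node of a site has 16 neighbours in every other site, so $A_Gz=-16z$ and $\tilde Lz=(\ell+1)z$. These vectors span a subspace of codimension $O(N\log n)$ in $U$. Discard the other eigenvalues on $U$.

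*(b) The span of all $\omega^s$.* This space is orthogonal to all signals in links of types 1–4, so it is invariant. Divide the sites into the following classes:

- the cells of all banks;
- the padding sites of each level;
- in each row, the two end gadgets as singletons, and the other gadgets according to $\Delta\bmod3$.

There are $O(N\log^2n)$ classes. A switch and its filler together link a whole row and a union of private cells to a union of shared cells. Within a row, types 3 and 4 link exactly the pairs with different residues. Chain links between rows involve only end gadgets.

It follows that two sites $s,t$ of one class are joined by a type 5 link and have the same other type 5 neighbours. By (5), $\omega^s-\omega^t$ is an eigenvector with eigenvalue $\ell+1$, where $\ell$ is their level. The span of these vectors has codimension equal to the number of classes. Discard the other eigenvalues.

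*(c) For each row and each $e\in\{0,1,2\}$, the span of the $\eta_e^g$ in that row.* Only links of type 4 act on this space. There $\tilde L=\ell I+M-B$, where $B$ is the adjacency matrix of the complete bipartite graph between residues $e$ and $e+1$, and $M$ is that of the matching formed by its consecutive pairs. The eigenvalues of $M$ lie in $\{0,\pm1\}$, and $B$ has rank 2. Intersecting each eigenspace of $M$ with $\ker B$ shows that all but at most six eigenvalues lie in $\{\ell-1,\ell,\ell+1\}$. There are $O(N\log n)$ rows, so we discard $O(N\log n)$ eigenvalues.

*(d) The signals of links of types 1–3.* These are orthogonal to parts (a)–(c), and they are mutually orthogonal. On gadgets, this follows from the orthogonality of characters and of the rows of $W_c$. In banks it follows from (4), because a given shared bank is used by at most one gadget for each pair $(\Delta,\kappa)$.

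Each signal lies on a single level. So by (5), a link between $s$ sites of level $\ell$ and $t$ sites of level $\ell'$ spans an invariant plane, whose eigenvalues $\theta$ solve
$$(\theta-\ell)(\theta-\ell')=st.$$
For switches and fillers, $\ell=b+a$ and $\ell'=b+\Delta-a$.

- A switch has $st=a(\Delta-a)$, and eigenvalues $b$ and $b+\Delta$.
- A filler has $st=T(T+\ell'-\ell)$, and eigenvalues $\ell-T$ and $\ell'+T$.
- A chain link within a row has eigenvalues $\ell\pm1$.

By admissibility, these are all integers in $[0,N]$. Discard the eigenvalues of the $O(N\log n)$ chain links between different rows.

*(e) The orthogonal complement of (a)–(d).* Here $\tilde L$ acts as $\operatorname{diag}(\text{level})$.

It remains to count the retained occurrences of an integer $\theta$. For fixed $(k,\kappa,\Delta)$, each of the four switch and filler eigenvalues is $b$ plus a constant. There are $O(N)$ such triples, so switches and fillers contribute $O(N)$ occurrences. Every other retained eigenvector for $\theta$ is supported on the levels $\theta-1,\theta,\theta+1$. These levels contain $O(N)$ nodes apart from padding. Padding adds $O(n/N)$ nodes, and only when $\theta\in[N/4,3N/4]$. Since $N\le n/N$, the lemma follows. ∎

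By (T1), $G$ and $H$ are cospectral. Call $\{b,b+\Delta\}$ a *switch pair* if $(k,b)$ is admissible for $k=\lfloor\log\Delta\rfloor$.

**Lemma A.3.** *A set $R$ of eigenvalues of $\tilde L$ containing no switch pair has total multiplicity $O(\sqrt n\log^{3/2}n)$.*

*Proof.* List the integers of $R\cap[1,N-1]$ in increasing order and keep every 1024th. This gives $b_1<b_2<\cdots$ with gaps $\Delta_i=b_{i+1}-b_i\ge2^{10}$. Since $\{b_i,b_{i+1}\}$ is not a switch pair,
$$\Delta_i>\frac{\min(b_i,N-b_i)}{25\log N}.$$
Each step therefore multiplies $b_i$ by at least $1+1/(25\log N)$, or multiplies $N-b_i$ by at most $1-1/(25\log N)$. Thus $R$ contains $O(\log^2n)$ integers of $[0,N+1]$. Within $[N/4,3N/4]$ the gaps exceed $N/(100\log N)$, so only $O(\log n)$ of them lie there. By Lemma A.2, the total multiplicity of $R$ is
$$O\big(N\log^2n+(n/N)\log n\big)=O(\sqrt n\log^{3/2}n).\qquad∎$$

### A.4 Non-isomorphism

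Suppose $\pi$ is an isomorphism from $G$ to $H$. The path nodes are exactly the nodes of degree at most 3, and only one end of the path has degree 1. So $\pi$ fixes every path node, and hence every hub. The binary words then force $\pi$ to map each site to itself.

Consider a switch or chain link $(x,y)$. Put $\tau=-1$ if it is twisted in $H$, and $\tau=1$ otherwise. For all $u\in\operatorname{supp}x$ and $v\in\operatorname{supp}y$,
$$x_uy_v=\tau\,x_{\pi(u)}y_{\pi(v)}.$$
Therefore $x\circ\pi=\varepsilon(x)x$ and $y\circ\pi=\varepsilon(y)y$ for signs with $\varepsilon(x)\varepsilon(y)=\tau$. The product of all these signs, over all switches and chain links, is $-1$.

Now group the same signs differently. On each gadget, the signs of $\chi_1^g,\chi_2^g,\chi_3^g$ have product 1 by (3). For fixed $(k,b,\Delta)$, the four signals $h_{T,\Delta}\eta_\kappa$ have the same support, and by (3) their entrywise product is 1 there. So their four signs also have product 1. These groups contain every sign exactly once, which is a contradiction. Hence $G\not\cong H$.

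### A.5 Moving the twist

Let $C$ exceed the constant in Lemma A.3, and let $S$ and $v$ be as in Proposition 4.4(i). After rescaling, the complement of $S$ contains a switch pair. Four gadgets carry this pair, one for each $\kappa$. Choose one of them, $g_t$, that does not contain $v$.

At least one of the arcs $g_1,\dots,g_t$ and $g_p,g_{p-1},\dots,g_t$ avoids $v$. Translate the gadgets of this arc in their $\mathbb F_2^2$ coordinate, using (T2). On every gadget before $g_t$, negate $\chi_1$ and $\chi_2$. On $g_t$, negate $\chi_3$ together with $\chi_1$ for the first arc, or with $\chi_2$ for the second.

These translations fix all $\eta_e^g$ and $\omega^g$, so links of types 2, 4 and 5 are unaffected. They undo the twist between $g_p$ and $g_1$, twist each chain link inside the arc twice, and twist the switch of $g_t$. The resulting permutation fixes $v$ and turns $H$ into $G$ with only that switch twisted. Both eigenvalues of the switch lie outside $S$, so the permutation matches $S$ by (T1). This proves (i).

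For (ii), let $\alpha$ be the translation that negates $\chi_1$ and $\chi_2$ on every gadget. It negates both signals of every chain link and fixes the signals of all other links. It is therefore an automorphism of both $G$ and $H$. Every $\alpha$-invariant vector is orthogonal to $\chi_2^{g_p}$ and $\chi_1^{g_1}$, and so is annihilated by $A_G-A_H$. ∎
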